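# ON WHICH SCALE IS A REGRESSION OF SECOND ORDER? IDENTIFICATION OF THE LINK IN ADDITIVE MODELS WITH INTERACTIONS

Claude

*Autonomous unpublished manuscript*

An additive model with second-order interactions can be specified for output, for its logarithm, or for another transformation of the regression function. We ask when it holds on two such scales at once. For infinitely differentiable functions of three or more variables on a rectangle, with nonvanishing first partial derivatives, two scales are either affinely related or related by an affine image of one of four curves: $w=v^2$, $w=e^v$, $e^v+e^w=1$, or $e^w=\cos v$. All four occur. We also determine the local form of the functions that admit a second scale. With three regressors they belong, on a dense open set, to five elementary families or to a family governed by the group law of a plane cubic. With four regressors they are built from a sum, a product of two sums, or a cross-ratio. Outside the exceptional families, and under standard conditions on the design, the errors and the link, least squares recovers the link and all components at the rate available when the link is known.

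## 1. INTRODUCTION

Sperlich, Tjøstheim, and Yang (2002) developed estimators and tests for the model

$$m(x)=c+\sum_{i=1}^d f_i(x_i)+\sum_{1\le i<j\le d}f_{ij}(x_i,x_j). \tag{1}$$

We say that a function of this form is *of second order*. One attraction of (1) is that it contains the usual flexible production functions, but it does not contain them on a common scale. The translog is of second order in the logarithm of output, and the generalized Leontief and quadratic forms are of second order in output itself. Sperlich et al. list both kinds and choose logarithms for their application.

The choice affects the conclusions. The technology $x_1(x_2+x_3)$ is of second order in levels, where the only pair without interaction is $(2,3)$. It is also of second order in logarithms, where $(2,3)$ is the only pair *with* interaction. It is therefore natural to ask whether the model determines its own scale. Equivalently, is the link $F$ identified in

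$$E(Y\mid X=x)=F\{m(x)\},\qquad m\text{ of second order}? \tag{2}$$

To answer this, one must find all pairs $(m,G)$ for which both $m$ and $G\circ m$ have the form (1).

For purely additive $m$ the matter is settled. Two nonconstant components identify the link up to location and scale, and the link and the components can be estimated at the one-dimensional rate (Horowitz, 2001; Horowitz and Mammen, 2007, Proposition 3.1 and Theorem 3.2). Ponomareva (2009) adds multiplicative cross-terms but takes the link as known. For contingency tables, Darroch (1974) compares the additive and the multiplicative notion of no three-factor interaction. The closest result on the functional equation itself comes from the quantum three-body problem. Extending work of Sutherland and Calogero, Buchstaber and Perelomov (1996) found the meromorphic solutions when $G$ is the square and each term of (1) depends on a difference $x_i-x_j$. We know of no treatment in which $G$ and the $f_{ij}$ are all free.

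With two regressors every function is of second order. With five or more, a few lines show that only quadratic functions of an additive index have a second scale. The substance of the problem lies between these cases, above all at $d=3$, where a single equation must restrict three unknown bivariate functions and an unknown transformation. We solve it for smooth $m$ with nonvanishing first partial derivatives. The main result is that $G''$ must be a polynomial of degree at most three in $G'$, which leaves four curves up to affine equivalence. These curves also arise in a different problem, that of straightening the translates of a curve (Solymosi and Szabó, 2023). Dependence on differences, which is an assumption in the three-body problem, turns out to be a conclusion outside five explicit families.

Section 2 fixes the setting. Section 3 contains the identification results, Section 4 treats estimation, and Section 5 returns to production functions. All proofs are collected in the Appendix.

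## 2. THE MODEL AND ITS SCALES

Let $\mathcal X$ be a product of $d\ge3$ open intervals. A smooth function on $\mathcal X$ is of second order exactly when its derivatives $\partial_i\partial_j\partial_k$ vanish for all distinct $i,j,k$. We write $m_i=\partial_im$, $m_{ij}=\partial_i\partial_jm$, and assume the following.

(A1) The function $m$ is infinitely differentiable and of second order on $\mathcal X$, and no $m_i$ vanishes anywhere.

For a production function the last condition says that marginal products are nonzero. A locally integrable function $G$ on the interval $m(\mathcal X)$ is called a *scale* of $m$ if $G\circ m$ equals a function of second order almost everywhere. Affine functions are always scales, and any other is called a *second scale*. If there is none, an invertible link in (2) is identified up to an affine change of its argument. Put

$$\Sigma_{ijk}=\frac{m_{ij}}{m_im_j}+\frac{m_{ik}}{m_im_k}+\frac{m_{jk}}{m_jm_k}.$$

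**LEMMA 1.** *Under (A1) the following statements hold.*

1. *Every scale agrees almost everywhere with a smooth function.*
2. *The scales form a vector space of dimension two or three, and a second scale has $G''\ne0$ everywhere.*
3. *A second scale exists if and only if the $\Sigma_{ijk}$ equal a common function $\Sigma$ with $d\Sigma\wedge dm=0$. Hence it exists on $\mathcal X$ as soon as it exists near each point of a dense set.*

When identification fails, the lemma shows that exactly one parameter is lost beyond location and scale.

## 3. IDENTIFICATION

### 3.1. The Possible Transformations

**THEOREM 1.** *Let (A1) hold and let $G$ be a second scale of $m$. Then*

$$G''=R(G') \tag{3}$$

*for a polynomial $R$ of degree at most three. Consequently, the graph of $G$ is an affine image of an arc of one of the curves*

$$w=v^2,\qquad w=e^v,\qquad e^v+e^w=1,\qquad e^w=\cos v. \tag{4}$$

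*Each of these curves occurs for $d=3$.*

The second curve relates levels to logarithms. The third relates the logarithm of a probability to its logit. Most other pairs of familiar links are excluded, whatever the components may be.

**COROLLARY 1.** *Let $y$ be a smooth function on $\mathcal X$ that has three nonzero first partial derivatives at some point.*

1. *Suppose that $y>0$ is of second order after Box–Cox transformations with exponents $\theta_1\neq\theta_2$. Then one exponent is zero, or one is twice the other.*
2. *If $0<y<1$, then at most one of $y$, $\operatorname{logit}y$, and $\operatorname{probit}y$ is of second order.*

### 3.2. Three Regressors

Throughout, $\xi_i$ denotes a smooth function of $x_i$ with nonvanishing derivative. We use the cross-ratio

$$[\xi,\xi';\phi,\psi]=\frac{(\xi-\phi)(\xi'-\psi)}{(\xi-\psi)(\xi'-\phi)},\qquad 1-[\xi,\xi';\phi,\psi]=\frac{(\xi-\xi')(\psi-\phi)}{(\xi-\psi)(\xi'-\phi)}. \tag{5}$$

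In the first five families, $\phi$ and $\psi$ are arbitrary smooth functions of $x_1$, subject only to the expressions being defined, and $\rho=[\xi_2,\xi_3;\phi,\psi]$.

| Family | $v$ | $w$ |
|---|---|---|
| (H1) | $\phi\,\xi_2+\xi_3/\phi+\psi$ | $v^2$ |
| (H2) | $(\xi_2+\phi)(\xi_3+\psi)$ | $\ln\lvert v\rvert$ |
| (H3) | $\phi\{(\xi_2-\psi)^{-1}-(\xi_3-\psi)^{-1}\}$ | $\ln\lvert v\rvert$ |
| (H4) | $\ln\lvert\rho\rvert$ | $\ln\lvert1-\rho\rvert$ |
| (H5) | $\arg\rho$ | $\ln\lvert1-\rho\rvert$ |

The functions $\phi,\psi$ are real, except in (H5), where $\phi$ is complex and $\psi=\bar\phi$. In each family one combination of $v$ and $w$ has no interaction between $x_2$ and $x_3$.

The sixth family is of another kind. Take a real plane cubic, possibly singular or reducible, and a line that crosses it transversally at three distinct points. By the group law, the three arcs through these points have regular parametrizations $P_1,P_2,P_3$ such that $P_1(\tau_1),P_2(\tau_2),P_3(\tau_3)$ are collinear exactly when $\tau_1+\tau_2+\tau_3=0$. Define

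$$(v,w)=\int^{\xi_2-\xi_3}P_1(\tau)\,d\tau+\int^{\xi_3-\xi_1}P_2(\tau)\,d\tau+\int^{\xi_1-\xi_2}P_3(\tau)\,d\tau. \tag{C}$$

**THEOREM 2.** *Let (A1) hold with $d=3$. Then $m$ has a second scale if and only if every point of a dense open set has a neighborhood on which, after renumbering the regressors, $m$ is an affine function of a pair $(v,w)$ from (H1)–(H5) or (C). On that neighborhood the functions $G\circ m$, with $G$ a scale, are the affine functions of $(v,w)$.*

**Remark 1.** The cubic parametrized by $P(\tau)=(\tau^2,1/\tau)$ gives

$$v=(\xi_2-\xi_3)(\xi_3-\xi_1)(\xi_1-\xi_2),\qquad w=\ln|v|.$$

The Weierstrass cubic $P=(\wp,\wp')$ gives $v=-\sum\zeta(\tau_i)$ and $w=\sum\wp(\tau_i)=v^2$. This is the Frobenius–Stickelberger identity, which underlies the solutions of Buchstaber and Perelomov (1996).

### 3.3. More Than Three Regressors

**THEOREM 3.** *Let (A1) hold with $d=4$. Then $m$ has a second scale if and only if, near each point and after renumbering, it is an affine function of one of the pairs*

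1. *$v=\sum_i\xi_i$ and $w=v^2$;*
2. *$v=(\xi_1+\xi_2)(\xi_3+\xi_4)$ and $w=\ln|v|$;*
3. *$v=\ln|\rho|$ and $w=\ln|1-\rho|$, where $\rho=[\xi_1,\xi_2;\xi_3,\xi_4]$.*

*For $d\ge5$ the same is true with the first pair only.*

**Remark 2.** If (A1) fails because some derivatives vanish, Theorems 1–3 still apply on any subrectangle, in the variables whose derivatives do not vanish there, provided that there are at least three. We have not tried to weaken infinite differentiability. Nor do we study how the local forms in Theorem 2 can be joined.

## 4. ESTIMATION WITH AN UNKNOWN LINK

We observe $n$ independent copies of $(X,Y)$, where

$$Y=F\{m(X)\}+\sigma(X)\varepsilon .$$

Fix an integer $s\ge2$ and a constant $L$. Let $\mathcal P$ consist of the pairs $(F,m)$ with the following properties. The function $m$ is of second order on $[0,1]^d$, has $C^s$ norm at most $L$, and satisfies $\int m=0$ and $\int m^2=1$. On $[-L,L]$ the function $F$ has $C^s$ norm at most $L$ and $F'\ge1/L$, and it is continued linearly outside this interval.

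(A2) The density of $X$ on $[0,1]^d$ is bounded away from zero and infinity. The function $\sigma$ is bounded, and $\varepsilon$ is centered, sub-Gaussian, and independent of $X$.

(A3) The true pair lies in $\mathcal P$, (A1) holds on $(0,1)^d$, and the $|m_i|$ are bounded away from zero.

Let $(\hat F,\hat m)$ minimize the mean squared residual over $\mathcal P$ to within $1/n$. Write $\|\cdot\|$ for the $L^2$ norm on the cube, and put $\delta_n=n^{-s/(2s+2)}$. This is the optimal rate for (1) with a known link (Stone, 1994).

**THEOREM 4.** *Under (A2) and (A3),*

$$\inf\{\|\hat m-G\circ m\|:G\text{ is a scale of }m\}=O_p(\delta_n).$$

*If $m$ has no second scale, then*

$$\|\hat m-m\|+\|\hat F\circ m-F\circ m\|=O_p(\delta_n).$$

*In that case every $f_i$ and $f_{ij}$ is also estimated at rate $\delta_n$ in $L^2$. Here the components of $m$ are centered by the marginal distributions of the regressors, as in Sperlich et al. (2002), and those of $\hat m$ by the empirical marginals.*

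The estimator and the first step of the proof follow the approach of Horowitz and Mammen (2007). The constants depend on $m$, and no uniformity near the exceptional families is claimed.

## 5. CONSEQUENCES FOR PRODUCTION FUNCTIONS

Consider technologies that are smooth and have positive marginal products. With four inputs, Theorem 3 shows that such a technology is of second order both in levels and in logarithms only if, locally, it is a product of two additive nests of two inputs each. With three inputs there are more possibilities, including (H2), (H3), and the product in Remark 1. With five inputs, as in the Wisconsin farm data of Sperlich et al. (2002), there are none. The level and logarithmic versions of (1) are then disjoint models.

For five inputs the remaining exception is a quadratic function of an additive index. Such a technology is strongly separable, although all its interactions, which are proportional to products of centered functions $\xi_i\xi_j$, may be nonzero. A rejection of $f_{ij}=0$ on the logarithmic scale is thus not by itself a rejection of strong separability. This is the nonparametric form of a phenomenon known for the translog (Blackorby, Primont, and Russell, 1977).

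## APPENDIX

**Proof of Lemma 1.**

1. The alternating sum of $G\circ m$ over the eight vertices of a box in $(x_1,x_2,x_3)$ vanishes for almost every box. Average the primed endpoints $x_1',x_2',x_3'$ against smooth, compactly supported densities $\chi_i$. This expresses $G\circ m$, almost everywhere, through seven terms, each containing an integral $\int G\{m(x)\}\chi_i(x_i)\,dx_i$. The substitution $v=m(x)$ shows that these integrals are smooth in the other variables. Since $m$ can serve as a local coordinate, $G$ has a smooth version.

2. For distinct $i,j,k$ the chain rule gives
$$\partial_i\partial_j\partial_kG(m)=m_im_jm_k\{G'''(m)+\Sigma_{ijk}G''(m)\}.$$
Restrict this to a coordinate line through a point at any given level of $m$. Near that level, $G''$ solves a fixed homogeneous linear equation of first order. It is therefore determined by its value at one point, and it vanishes everywhere or nowhere.

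3. By the same formula, a second scale exists exactly when all $\Sigma_{ijk}$ equal one smooth function of $m$. It remains to see that the level sets of $m$ are connected. After monotone changes of the coordinates, $\mathcal X=\mathbb R^d$ and $m$ increases in each variable. Along every line of direction $(1,\dots,1)$ it then increases strictly from $\inf m$ to $\sup m$. Each level set is thus a continuous graph over a hyperplane. The last assertion follows by continuity. ∎

**The basic equations.** Let $G$ be a second scale, with $G''>0$ after a change of sign. Parametrize its graph by affine arc length,

$$u=\int^m G''(v)^{1/3}\,dv,\qquad \gamma(u)=(m,G(m)).$$

Then $\det(\gamma',\gamma'')=1$, so $\gamma'''=-\kappa\gamma'$ for a smooth function $\kappa(u)$. Regard $u$ as a function of $x$, and define

$$\omega_{ij}=\frac{u_{ij}}{u_iu_j},\qquad D_i=\frac1{u_i}\partial_i,\qquad e_{ij}=\gamma''+\omega_{ij}\gamma'.$$

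Note that $D_iu=1$. The vector $\partial_i\partial_j\gamma(u)=u_iu_je_{ij}$ is nonzero and depends only on $(x_i,x_j)$.

Expand $\partial_i\partial_j\partial_k\gamma(u)=0$ in the basis $\gamma',\gamma''$. This gives $\omega_{ij}+\omega_{ik}+\omega_{jk}=0$ and $u_{ijk}=\kappa u_iu_ju_k$. Differentiating $u_{ij}=\omega_{ij}u_iu_j$, we obtain, for distinct indices,

$$\omega_{ij}+\omega_{ik}+\omega_{jk}=0,\qquad D_k\omega_{ij}=\omega_{ij}^2+\kappa,\qquad [D_i,D_j]=\omega_{ij}(D_i-D_j). \tag{A.1}$$

Until the proof of Theorem 1, let $d=3$ and write $a=\omega_{23}$, $b=\omega_{13}$, $c=\omega_{12}$. Thus $a+b+c=0$, which is used without further mention. Define

$$a_j=D_ja-a^2-\kappa,\qquad b_j=D_jb-b^2-\kappa,\qquad c_j=D_jc-c^2-\kappa,$$

$$S=a^2+b^2+c^2+3\kappa,\qquad T=6abc+3\kappa',\qquad K=\tfrac32(\kappa''+3\kappa^2).$$

By (A.1), $a_1=b_2=c_3=0$ and $a_j+b_j+c_j=-S$. Since $a_2=(D_2-D_1)a$, the commutator rule gives the first of the relations

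$$D_1a_2=(2a-c)a_2,\qquad D_1S=T+2bb_1+2cc_1, \tag{A.2}$$

and the second is immediate. Every identity remains true when the indices $1,2,3$, and with them $a,b,c$, are permuted.

Abbreviate $A=a_3$, $B=b_3$, $U=a_3-a_2$, and $V=b_1-b_3$. Then

$$a_2=A-U,\quad c_2=B+U,\quad b_1=B+V,\quad c_1=A-V,\quad 3\kappa=-A-B-2c^2+2ab .$$

Exchanging the indices 1 and 2 exchanges $A$ with $B$ and $U$ with $-V$. Put

$$M=T-3b(A-B)+3(b-c)V,\qquad N=T+3a(A-B)+3(c-a)U,$$

and $\Delta=(a-c)(b-c)=ab+2c^2$. From (A.2) and $A+B=-S$,

$$\begin{aligned}
D_1A&=(2a-b)A, & D_2B&=(2b-a)B,\\
D_1B&=-M+bB+(b-c)V, & D_2A&=-N+aA+(c-a)U,\\
D_1U&=(c-b)A+(2a-c)U,\quad & D_2V&=(a-c)B+(2b-c)V .
\end{aligned} \tag{A.3}$$

The next three lemmas show that this overdetermined system forces $K=0$.

**LEMMA A1.** *We have $K=UV+AB$. The Jacobian determinant of $(u,a,b)$ with respect to $x$ equals $u_1u_2u_3K$.*

**Proof.** First,

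$$D_2T=2K+3\kappa(A+B)+6b\{cA+aB+(a-c)U\}.$$

Differentiating the definition of $M$ and using (A.3) therefore gives

$$D_2M=3bM+2K-3UV-B(2A+2B+3V-\Delta).$$

On the other hand, (A.3) implies

$$D_1D_2B=(2b^2-a^2+\kappa+2B+2V)B+(2b-a)D_1B,$$

$$D_2D_1B=-D_2M+(3b^2-ab+\kappa+\Delta-V)B-UV+3b(b-c)V.$$

The identity $[D_1,D_2]B=c(D_1B-D_2B)$ thus becomes

$$D_2M=3bM-UV-B(2B+3V-\Delta). \tag{A.4}$$

Comparing the two expressions for $D_2M$ gives $K=UV+AB$. In the frame $D_1$, $D_2-D_1$, $D_3-D_1$, the determinant of $d(u,a,b)$ is $a_2(b_3-b_1)+a_3b_1=UV+AB$. ∎

Introduce $p,q,r$ by $2p=b_1-c_1$, $2q=c_2-a_2$, and $2r=a_3-b_3$. They are permuted cyclically together with $a,b,c$. We have $A=r-S/2$, $B=-r-S/2$, $U=q+r$, and $V=p+r$, so Lemma A1 reads

$$pq+qr+rp+S^2/4=K. \tag{A.5}$$

Where $K\ne0$, put $\lambda=K'/K$ and

$$\begin{aligned}
\mu&=M+(\lambda-2a)B=T+(a-\lambda/2)S+3(b-c)p+(5a-\lambda)r,\\
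\nu&=N+(\lambda-2b)A=T+(b-\lambda/2)S+3(c-a)q-(5b-\lambda)r,\\
\Theta&=\lambda'+c\lambda+4\kappa+6c^2-ab+3(q-p).
\end{aligned}$$

Give $a,b,c,\lambda$ weight one and $p,q,r,\kappa$ weight two, and let each derivative of $\kappa$ or $\lambda$ add one to the weight. Write $\equiv$ for equality up to a polynomial, homogeneous of the appropriate weight, in which every term contains $\kappa$, $\lambda$, or one of their derivatives.

**LEMMA A2.** *If $K$ does not vanish identically, there is a nonempty open set on which $K\neq0$,*

$$\mu\nu=(q+r)(p+r)\Theta \tag{A.6}$$

*holds together with its two cyclic images, and*

$$(b-c)p+(c-a)q+(a-b)r+11abc\equiv0. \tag{A.7}$$

**Proof.** Work where $K\neq0$, and set

$$\eta=D_1V-(\lambda-2a+c)V,\qquad \eta^*=D_2U-(\lambda-2b+c)U .$$

Applying $D_1$ and $D_2$ to $K=UV+AB$ gives

$$U\eta=A\mu,\qquad V\eta^*=B\nu . \tag{A.8}$$

From (A.3) and (A.4),

$$D_2\mu=3b\mu+B\Theta-Ub_1,\qquad D_2A=-\nu+(\lambda-2b+a)A+(c-a)U .$$

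Next,

$$D_1D_2V=(a^2-c^2-A+V)B+(a-c)D_1B+(2b^2-c^2+\kappa-A+2B+3V)V+(2b-c)D_1V.$$

Together with $D_2D_1V=D_1D_2V-cD_1V+cD_2V$, this yields

$$D_2\eta=2(b-c)\eta+(c-a)\mu-V\Theta-Ab_1 .$$

Combining these formulas,

$$0=D_2(U\eta-A\mu)=\eta\eta^*+\mu\nu-K\Theta+(\lambda-c)(U\eta-A\mu).$$

Multiply by $UV$ and use (A.8) to get $K\mu\nu=KUV\Theta$. This is (A.6), and its cyclic images follow by symmetry.

Suppose that $U$ vanished on an open set. Then $AB=K\ne0$ and $0=D_1U=(c-b)A$, so $b=c$ there. This contradicts the independence of $u,a,b$ established in Lemma A1. By symmetry we may shrink the domain so that $q+r$, $p+r$, and $p+q$ are all nonzero.

Put $z=\mu/U$. By (A.6) and (A.8), $\mu\eta^*=BU\Theta$, and therefore

$$D_2z=(5b-c-\lambda)z-b_1 .$$

Exchanging the indices 2 and 3 sends $(p,q,r)$ to $(-p,-r,-q)$ and $z$ to $5a-\lambda-z$. Hence

$$D_3z=(5c-b-\lambda)z+h,$$

where

$$h=c_1+D_3(5a-\lambda)-(5c-b-\lambda)(5a-\lambda)\equiv c_1+5a_3-30ac .$$

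In the identity $[D_2,D_3]z=a(D_2z-D_3z)$ the coefficient of $z$ is $5U$. The identity therefore reads

$$5\mu+(D_3-6c+\lambda)b_1+(D_2-6b+\lambda)h=0 . \tag{A.9}$$

Using (A.2) and $b_1+c_1=a_3+b_3=-S$, we find

$$\begin{aligned}
\mu&\equiv T+aS+3(b-c)p+5ar,\\
(D_3-6c)b_1+(D_2-6b)c_1&=-2T-\tfrac52aS+3(b-c)p-2(c-a)q-2(a-b)r,\\
(D_2-6b)a_3&=-T+(3b-a/2)S-2(c-a)q-(a+4b)r,\\
(D_2-6b)(ac)&\equiv-7abc+bS/2-(c-a)q .
\end{aligned}$$

Add these four lines with coefficients $5,1,5,-30$. Since $T\equiv6abc$, equation (A.9) becomes 18 times (A.7). ∎

**LEMMA A3.** *The function $K$ vanishes identically.*

**Proof.** Suppose not, and fix a level of $u$ that meets the open set of Lemma A2. On this level $\kappa,\lambda,K$ and their derivatives are constants. Equations (A.5), (A.6), the two cyclic images of (A.6), and (A.7) are then five polynomial equations in $(a,b,p,q,r)$. By Lemma A1 they have a solution $(p,q,r)$ for every $(a,b)$ in a nonempty open subset of $\mathbb R^2$.

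The set of $(a,b)\in\mathbb C^2$ for which a complex solution exists is constructible, by Chevalley's theorem. It is also Zariski dense. It therefore contains the complement of an algebraic curve.

We can thus choose solutions with $(a,b,c)/k\to(1,-1,0)$ as $k\to\infty$. Replace $(p,q,r)$ by $k^2(p,q,r)$, and divide each equation by $k$ raised to its weight. The coefficients of the resulting polynomials in $(p,q,r)$ converge to those of the system

$$\begin{aligned}
pq+qr+rp&=-1,\qquad p+q=2r,\\
(2+5r-3p)(-2+5r-3q)&=(q+r)(p+r)(1+3q-3p),\\
-2r(2+5p+3q)&=(p+r)(p+q)(2+r-q),\\
2r(2-3p-5q)&=(p+q)(q+r)(2+p-r).
\end{aligned} \tag{A.10}$$

The rescaled solutions are bounded. Otherwise a limit of normalized solutions would be a nonzero root of the leading forms of the first three equations. It would satisfy $p+q=2r$, $pq=-2r^2$, and $r^2(q-p)=0$, and these force $p=q=r=0$. Hence (A.10) has a complex solution.

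Write $p=r+t$ and $q=r-t$. If $r\neq0$, the last two equations become

$$-(2+8r+2t)=(2r+t)(2+t),\qquad 2-8r+2t=(2r-t)(2+t).$$

Their sum gives $t=-6$, and their difference gives $t^2+4t+2=0$, a contradiction. If $r=0$, the first equation of (A.10) gives $t^2=1$. The third then gives $(2-3t)^2=1-6t$, that is, $t=2$. This is again a contradiction. ∎

**Proof of Theorem 1.** Freezing all but three variables, Lemma A3 shows that $K=0$ at every level of $m$. Since $G'$ is strictly monotone, we can write $G''=R(t)$, with $t=G'$ and $R$ smooth and positive. Then

$$\frac{dm}{du}=R^{-1/3},\qquad \frac d{du}=R^{2/3}\frac d{dt}.$$

From $d^3m/du^3=-\kappa\,dm/du$ we obtain, with subscripts denoting derivatives in $t$,

$$\kappa=\tfrac13R^{1/3}R_{tt}-\tfrac29R^{-2/3}R_t^2,\qquad \kappa'=\tfrac13(RR_{ttt}-R_tR_{tt})+\tfrac4{27}R_t^3/R .$$

One more differentiation gives $K=\tfrac12R^{5/3}R_{tttt}$. This proves (3).

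Let $\mathcal R(Z_1,Z_2)=Z_1^3R(Z_2/Z_1)$, a nonzero real cubic form. Equation (3) says that $\det(\gamma',\gamma'')=\mathcal R(\gamma')$, in any parametrization. A linear map $Q$ of the plane replaces $\mathcal R$ by $(\det Q)\,\mathcal R\circ Q^{-1}$.

The form has a triple root, a double root, three simple real roots, or one real and two conjugate roots. Accordingly, $R$ can be reduced to $1$, $t$, $t(1-t)$, or $1+t^2$. The solutions of (3) with $G''\ne0$ are then the translates of

$$v^2/2,\qquad \pm e^v,\qquad \ln|1\pm e^v|,\qquad -\ln\cos v .$$

Their graphs are affine images of arcs of (4). Finally, (H1), (H2), (H4), and (H5) realize the four curves. In the last of these $|\rho|=1$, so $e^w=2|\sin(v/2)|$. ∎

**Proof of Corollary 1.** Freeze all but three variables and restrict to a small rectangle on which (A1) holds.

1. If both exponents are nonzero, $G(v)=v^k$ is a second scale of $y^{\theta_1}$, where $k=\theta_2/\theta_1$. Here $G''$ is proportional to $|G'|^{(k-2)/(k-1)}$. By (3) the exponent must be 0, 1, 2, or 3. This leaves $k=2$ and $k=1/2$.

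2. For each of the three pairs of links, the transformation between them is, in one direction and after centering, an odd, analytic, nonaffine function $G$ on $\mathbb R$. If (3) held on an interval, it would hold on $\mathbb R$. Then $G''(0)=0$ and uniqueness for the equation $t'=R(t)$ would make $G'$ constant. ∎

**Proof of Theorem 2.**

*Sufficiency.* In (H1)–(H5), expansion and (5) show that $v$ and $w$ are of second order. They trace a curve with nonzero curvature.

In (C), both coordinates are of second order by construction. The derivatives of $(v,w)$ in $\xi_1,\xi_2,\xi_3$ are $P_3-P_2$, $P_1-P_3$, and $P_2-P_1$. These are nonzero and parallel, so $(v,w)$ traces a curve whose tangent has the direction of the line through the $P_i$. By transversality this line turns when $P_1$ moves and $P_2$ is fixed. Hence the curve contains no segment.

In every case an affine function $m$ of $(v,w)$ with nonzero gradient is a local coordinate on the curve. Any independent affine function is then a nonaffine function of $m$ and is of second order. Lemma 1 gives a second scale on all of $\mathcal X$, as well as the last assertion of the theorem.

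*Necessity.* Each point of a dense open set has a rectangular neighborhood on which each of $a_2,a_3,b_1,b_3,c_1,c_2$ vanishes identically or nowhere. We work on such a neighborhood and shrink it when needed. Note that

$$D_je_{23}=a\,e_{23}+a_j\gamma', \tag{A.11}$$

and similarly for $e_{13}$ and $e_{12}$.

*Case 1: none of the six functions vanishes.* Let $\vartheta_1,\vartheta_2,\vartheta_3$ be the angles of $e_{23},e_{13},e_{12}$. By (A.11), their Jacobian matrix has zero diagonal and nonzero off-diagonal entries, so its rank is at least two. The angles are functions of $(u,a,b)$, whose Jacobian is singular by Lemmas A1 and A3. The two kernels are therefore the same line. It is spanned by a vector $(z_1,z_2,z_3)$ with nonzero entries, and $\sum z_iu_i=0$.

Each ratio $z_i/z_j$ is determined by one row of the Jacobian of the angles and depends only on $(x_i,x_j)$. Let $h_2(x_2)$ and $h_3(x_3)$ be the values of $z_2/z_1$ and $z_3/z_1$ at a fixed $x_1$. Then $z_2/z_3=h_2/h_3$. The function $h_2z_1/z_2=h_3z_1/z_3$ depends on neither $x_2$ nor $x_3$, and we call it $h_1(x_1)$. Thus $z$ is proportional to $(h_1,h_2,h_3)$. In coordinates defined by $d\xi_i=dx_i/h_i$, the function $u$ depends only on

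$$\tau_1=\xi_2-\xi_3,\qquad \tau_2=\xi_3-\xi_1,\qquad \tau_3=\xi_1-\xi_2 .$$

In these coordinates $\partial_2\partial_3\gamma(u)$ depends only on $(\xi_2,\xi_3)$ and is unchanged by a common shift. It therefore equals $-P_1'(\tau_1)$ for a smooth plane curve $P_1$. Define $P_2$ and $P_3$ likewise. The difference $\gamma(u)-\sum_i\int^{\tau_i}P_i$ is additive and shift invariant, hence affine in the $\tau_i$. It can be absorbed in the constants of integration.

The differences $P_3-P_2$, $P_1-P_3$, $P_2-P_1$ are now the partial derivatives of $\gamma(u)$, which are nonzero multiples of $\gamma'$. So the three points are distinct and collinear whenever $\sum\tau_i=0$. The tangent $P_1'=-u_2u_3e_{23}$ is nonzero and transversal to their line, and the same holds for $P_2'$ and $P_3'$. By transversality, the three points are locally collinear only when $\sum\tau_i=0$.

We now use the theorem of Graf and Sauer (1924) in its dual form; see also Blaschke and Bol (1938). It states the following: if three smooth arcs cross a line transversally at distinct points, and have regular parameters whose sum vanishes exactly on collinear triples, then they lie on one cubic, possibly singular or reducible. Hence $\gamma(u)$ has the form (C).

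*Case 2: one of the six functions vanishes.* After renumbering, $A=a_3=0$. We claim that $a_2=0$ as well.

Suppose not. Then $U=-a_2\neq0$, and $0=K=UV$ gives $V=0$. If $B\neq0$, the formula for $D_2V$ in (A.3) gives $a=c$. If $B=0$, the formula for $D_1B$ gives $T=0$, and the formula for $D_2A$ again gives $a=c$.

Hence $a_2=c_2$, so $B=-2U$ and $S=2U\ne0$. The equation $D_2A=0$ now reads $T+3aS=0$, that is,

$$6a^3+9a\kappa+3\kappa'=0 .$$

Applying $D_2-D_1$ gives $3Sa_2=0$, a contradiction. This proves the claim.

By (A.11) the direction of $e_{23}$ is constant. Let $\ell$ be a nonzero linear form that annihilates it. Then $\ell(\gamma')\ne0$, and

$$v=\ell(\gamma)=f(x_1,x_2)+g(x_1,x_3)$$

satisfies (A1). A second linear coordinate of $\gamma$ is $w=H(v)$, with $H''\neq0$. The derivative $w_{23}=H''(v)f_2g_3$ does not depend on $x_1$, so $\ln|H''(v)|$ is of second order. By Lemma 1,

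$$\ln|H''|=\beta_0+\beta_1v+\beta_2H .$$

Differentiating gives $H'''=H''(\beta_1+\beta_2H')$. Thus $H''$ is a polynomial of degree at most two in $H'$. Changing $v$ affinely, and replacing $w$ by an affine combination of $v$ and $w$, reduces $H$ to one of

$$v^2,\qquad e^v,\qquad \ln|v|,\qquad \ln|1\pm e^v|,\qquad \ln|\sin v| .$$

If $H=v^2$, then $f_2g_3$ does not depend on $x_1$. So $f_2=\phi\xi_2'$ and $g_3=\xi_3'/\phi$, which gives (H1). If $H=e^v$, the same argument applied to $e^f$ and $e^g$ gives (H2), with the names of $v$ and $w$ exchanged.

In the remaining three cases let $(\Phi_2,\Phi_3)$ be, respectively,

$$(f,-g),\qquad (\mp e^f,e^{-g}),\qquad (\tan f,-\tan g).$$

In the last case a constant is first moved from $f$ to $g$ so that both tangents are finite. Each time, $w$ equals $\ln|\Phi_2-\Phi_3|$ plus a function of $(x_1,x_2)$ and a function of $(x_1,x_3)$. Taking a double difference in $x_2$ and $x_3$ shows that the cross-ratio of two values of $\Phi_2$ and two values of $\Phi_3$ does not depend on $x_1$.

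Let $\xi_2,\xi_3$ be the functions $\Phi_2,\Phi_3$ at a fixed $x_1$. Then there is a real Möbius map $\mathcal T$, depending smoothly on $x_1$, such that $\Phi_2=\mathcal T\xi_2$ and $\Phi_3=\mathcal T\xi_3$. After a fixed Möbius change of the $\xi_i$, the preimages that occur below are finite.

- In the first case $v=\mathcal T\xi_2-\mathcal T\xi_3$. This is (H3), with $\psi=\mathcal T^{-1}(\infty)$.
- In the second, $\mp e^v=\mathcal T\xi_2/\mathcal T\xi_3=[\xi_2,\xi_3;\mathcal T^{-1}(0),\mathcal T^{-1}(\infty)]$. This is (H4).
- In the third, with $\mathrm i=\sqrt{-1}$, we have $e^{2\mathrm iv}=[\Phi_2,\Phi_3;\mathrm i,-\mathrm i]=[\xi_2,\xi_3;\phi,\bar\phi]$, where $\phi=\mathcal T^{-1}(\mathrm i)$. This is (H5), up to an affine change of $(v,w)$. ∎

**Proof of Theorem 3.** Sufficiency follows as in Theorem 2.

For necessity, add the first relation in (A.1) for the triples $ijk$ and $ijl$, and subtract it for $ikl$ and $jkl$. This gives $\omega_{ij}=\omega_{kl}$ for disjoint pairs. If $d\geq5$, all $\omega_{ij}$ are therefore equal, and hence zero. Then $u$ is additive and $\kappa=0$. So $\gamma$ is an affine image of $(u,u^2)$, which is the first pair.

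Let $d=4$. The direction of $e_{12}=e_{34}$ depends only on $(x_1,x_2)$ and also only on $(x_3,x_4)$, so it is constant. The same holds for $e_{13}=e_{24}$ and $e_{14}=e_{23}$. Let $\ell_1,\ell_2,\ell_3$ be nonzero linear forms annihilating these three directions.

The function $\ell_1(\gamma)$ has no interactions $12$ and $34$. Moreover $\ell_1(\gamma')\ne0$ and $\ell_1(\gamma'')=-\omega_{12}\ell_1(\gamma')$, and similarly for the other two forms. By (A.1), the product $\ell_1(\gamma')\ell_2(\gamma')\ell_3(\gamma')$ is constant. It is thus a fixed nonzero multiple of $\det(\gamma',\gamma'')$. There are three possibilities.

*All three forms are proportional.* Then all $\omega_{ij}$ are equal, and we obtain the first pair.

*Exactly two are proportional*, say $\ell_2$ and $\ell_3$. Put $v=\ell_1(\gamma)$ and $w=\ell_2(\gamma)=f(x_1,x_2)+g(x_3,x_4)$. Then $d^2v/dw^2$ is a nonzero constant multiple of $dv/dw$. After scaling and translation, $v=e^w=e^fe^g$. Since $v_{12}=v_{34}=0$, both factors are additive. This is the second pair.

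*No two are proportional.* Scale the forms so that $\ell_3=\ell_1-\ell_2$, and put $v=\ell_1(\gamma)$ and $w=\ell_2(\gamma)$. After a common rescaling, $d^2w/dv^2=t(1-t)$ with $t=dw/dv$. After translation, $v=\ln|\rho|$ and $w=\ln|1-\rho|$. Here $\rho$ is smooth, has nonvanishing partial derivatives, and takes values in one component of $\mathbb R\setminus\{0,1\}$.

For every pair $i,j$, one of the functions $\ln|\rho|$, $\ln|1-\rho|$, $\ln|\rho/(1-\rho)|$ has vanishing derivative $\partial_i\partial_j$. Each of them is injective in $\rho$ on that component. Fix a point $x^0$. The value $\rho(x)$ is then determined by the three values obtained on resetting $x_i$, $x_j$, or both to their values at $x^0$. By induction, $\rho$ is determined by its restrictions to the four coordinate lines through $x^0$.

Choose distinct numbers $\xi_i(x_i^0)$ with cross-ratio $\rho(x^0)$. Near $x_i^0$, define $\xi_i(x_i)$ so that the cross-ratio agrees with $\rho$ on the $i$th line. By (5), the cross-ratio satisfies the same six conditions as $\rho$. The two therefore coincide near $x^0$. ∎

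**Proof of Theorem 4.** The class $\{F\circ m:(F,m)\in\mathcal P\}$ is uniformly bounded. Its $\epsilon$-entropy in the supremum norm is $O(\epsilon^{-2/s})$, because $m$ is a sum of bivariate $C^s$ functions and $F$ is a univariate one. For a bounded class with entropy $O(\epsilon^{-\alpha})$, $\alpha<2$, least squares with sub-Gaussian errors has $L^2$ error $O_p(n^{-1/(2+\alpha)})$ (van de Geer, 2000, Chapters 5 and 9). Hence $\|\hat F\circ\hat m-F\circ m\|=O_p(\delta_n)$. The function $\hat G=\hat F^{-1}\circ F$ is increasing, and

$$\|\hat m-\hat G\circ m\|\le L\,\|\hat F\circ\hat m-F\circ m\|=O_p(\delta_n). \tag{A.12}$$

Let $\mathcal M$ be the closed subspace of $L^2$ consisting of the functions of $m$. Let $\Pi$ be the orthogonal projection onto the functions of second order. Since $d\ge3$, $\Pi$ is a linear combination of operators that each integrate out at least one variable.

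We claim that these operators are compact on $\mathcal M$. Integrating $G\circ m$ over $x_i$ gives $\int G(v)k(v,x')\,dv$, where $x'$ collects the other variables and $0\le k\le C=\sup1/|m_i|$. The Lebesgue distribution of $m$ has density $\varpi(v)=\int k(v,x')\,dx'$. The squared Hilbert–Schmidt norm of the operator on $\mathcal M\cong L^2(\varpi)$ is therefore

$$\iint k^2/\varpi\;dx'\,dv\le 2LC .$$

Thus $I-\Pi$, restricted to $\mathcal M$, is an isometry plus a compact operator, and it has closed range. Its kernel $\mathcal M_0$ consists of the square integrable functions $G\circ m$ with $G$ a scale. Consequently

$$\operatorname{dist}(g,\mathcal M_0)\le C'\|g-\Pi g\|,\qquad g\in\mathcal M .$$

Apply this to $g=\hat G\circ m$. Since $\Pi\hat m=\hat m$, the first assertion follows from (A.12).

If there is no second scale, then $\|\hat m-\beta_0-\beta_1m\|=O_p(\delta_n)$ for some random $\beta_0,\beta_1$. The normalizations give $\beta_0=O_p(\delta_n)$ and $|\beta_1|=1+O_p(\delta_n)$. Because $\hat G$ is increasing and $\int m=0$, we have $\int m\,\hat G(m)\ge0$. With (A.12), this excludes the negative sign with probability tending to one. Hence $\|\hat m-m\|=O_p(\delta_n)$, and

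$$\|\hat F\circ m-F\circ m\|\le L\|\hat m-m\|+\|\hat F\circ\hat m-F\circ m\|=O_p(\delta_n).$$

Finally, each centered component is obtained from $m$ by a fixed combination of averages against the marginal densities. These averages are bounded operators on $L^2$. The functions $\hat m$ are uniformly Lipschitz, and the marginal empirical distribution functions converge uniformly at rate $n^{-1/2}$. Using the empirical marginals therefore adds an error of order $O_p(n^{-1/2})$. ∎
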